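# Carbon Copying to Many Receivers: Capacity of Almost Every Channel With I.I.D. States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a common message to $K$ receivers over copies of one finite-alphabet memoryless channel. Each link has its own state. The states are i.i.d. across links and time, and only the transmitter knows them, noncausally. Khisti, Erez, Lapidoth and Wornell gave a single-letter binning rate for multicast channels with state, which is known not to be optimal in general.

We show that, for Lebesgue-almost every channel law, this rate is the capacity for all sufficiently large $K$. The capacity then equals that of a single-user channel whose state is the empirical distribution of the $K$ states.

For every channel that meets an explicit regularity condition, the same formula is accurate to within a term exponentially small in $K$. For these channels the side information is worth $\Gamma/(2K)+O(K^{-2})$, where $\Gamma$ is an explicit variance. Without regularity it can be worth order $K^{-1/2}$, and never more. We also show that "almost every" cannot be replaced by "every," and that the threshold on $K$ must depend on the channel.

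## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a single-user channel whose state is known noncausally to the transmitter, and Costa [2] evaluated it for additive Gaussian interference. Khisti, Erez, Lapidoth and Wornell [3] studied the multicast version, in which one input must serve several receivers with different states. They solved the two-user noiseless binary case and bounded the $K$-user binary and Gaussian capacities. For the binary channel with i.i.d. interferences, they showed that side information is worth at most $H(S)/K$. They left converses for more general channels open.

For a general channel, random binning achieves [3, Sec. III-A], [4]

$$\max\Big\{\min_k I(U;Y_k)-I(U;S_1,\dots,S_K)\Big\}. \tag{1}$$

Piantanida and Shamai [5] conjectured that (1) is the capacity. Nair, El Gamal and Chia [6] disproved this with two receivers by adding a private codebook for each. They also found the capacity of certain deterministic and Gaussian classes. Further bounds appear in [7], and Rini and Shamai [8] determined the $K$-user Gaussian capacity with i.i.d. states to within 2.25 bits. The earlier exact results known to us all rely on special structure in the channel.

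This paper asks how much can be gained over (1) when there are many statistically identical receivers with independent states. For almost every finite channel, and all $K$ beyond a channel-dependent threshold, we prove that nothing can be gained.

The usual converse produces a different auxiliary variable for each receiver. We instead extract a common auxiliary sequence from the code by solving a rate-distortion problem, and we show that the code cannot profit by departing from it. The argument adapts a mixture-entropy bound of Kolchinsky and Tracey [9] and a second-moment calculation of the kind used for spread random sets in [10].

Section II defines the model. Section III gives the capacity theorem, Section IV quantifies the value of side information, and Section V concludes. The main converses are in the Appendices.

## II. Multicast Channel Model

Logarithms are natural. The alphabets $\mathcal X,\mathcal S,\mathcal Y$ are finite, with $|\mathcal X|,|\mathcal Y|\ge2$, and $p$ is a strictly positive pmf on $\mathcal S$.

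**Definition 1.** In the $K$-user multicast channel with law $W(y|x,s)$, the states $S_{ki}$, $k\le K$, $i\le n$, are i.i.d. with law $p$. Receiver $k$ observes $Y_{ki}\sim W(\cdot|X_i,S_{ki})$ memorylessly. The encoder maps a uniform message $M$ and all the states to $X^n$. The capacity $C_K$ is the supremum of the rates at which every receiver can decode $M$ with vanishing average error probability.

Write $\mathbf S=(S_1,\dots,S_K)$ for the states at one time, $\mathbf p$ for their law, and $T$ for their type (empirical distribution). For a pmf $t$ on $\mathcal S$, let

$$W_t(y|x)=\sum_s t(s)W(y|x,s),\qquad \bar W_x=W_p(\cdot|x).$$

Let $C_\infty$ be the capacity of $W_p$, which is the capacity without side information. Let $q^*$ be its optimal output law, which is positive once outputs that never occur are discarded. Put $\mathcal X^*=\{x: D(\bar W_x\|q^*)=C_\infty\}$.

**Definition 2.** The channel is *regular* if the rows $\bar W_x$ are pairwise distinct, those with $x\in\mathcal X^*$ are linearly independent, and the (then unique) optimal input law $\pi^*$ is positive on $\mathcal X^*$. It is *positive* if $W(y|x,s)>0$ throughout.

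Finally, consider the single-user channel with state $T$ and law $W_T(y|x)$. Its Gel'fand–Pinsker capacity is

$$G_K=\max_{P_{U|T},\;x(u,t)}\{I(U;Y)-I(U;T)\}. \tag{2}$$

## III. Generic Case

**Theorem 1.** *Fix the alphabets and $p$. For Lebesgue-almost every $W$ there is a $K_0(W)$ such that*

$$C_K=G_K\qquad\text{for all }K\ge K_0(W).$$

*In particular, (1) is then the capacity. The same holds for every positive regular channel that satisfies*

$$\sum_y\big[W(y|u,s)-W(y|x,s)\big]\log\frac{\bar W_u(y)}{q^*(y)}>0\quad\text{for all }u\in\mathcal X^*,\ x\ne u,\ s\in\mathcal S. \tag{3}$$

*Proof.* For achievability, let $(U,X)$ in (1) depend on $\mathbf S$ only through $T$. Given $T$, each $S_k$ has law $T$. Hence $I(U;Y_k)=I(U;Y)$ and $I(U;\mathbf S)=I(U;T)$, so $C_K\ge G_K$ for every channel and every $K$. The converse is in Appendix D. ∎

### Some Further Remarks

1. The proof identifies an optimal code. Its auxiliary alphabet is $\mathcal X^*$. The encoder selects a codeword by binning and sends it unchanged, except possibly when $T$ is far from $p$, which happens with probability exponentially small in $K$. At those times it sends the letter that maximizes the information density averaged over the receivers.

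2. Condition (3) covers every binary-input, binary-output channel with $0<W(1|0,s)<W(1|1,s)<1$ for all $s$. Under (3), the choice $X=U$ is optimal for large $K$.

## IV. The Value of Side Information

### A. Regular Channels

Theorem 1 does not cover channels with zero entries, such as memories with defects. The next result does, provided they are regular. Define

$$\varphi(x,s)=\sum_yW(y|x,s)\log\frac{\bar W_x(y)}{q^*(y)},\qquad \Gamma=\sum_sp(s)\operatorname{Var}_{U\sim\pi^*}\varphi(U,s).$$

**Theorem 2.** *For every regular channel there is a $c>0$ such that*

$$G_K\le C_K\le G_K+O(e^{-cK}), \tag{4}$$

*even if (2) is restricted to $X=U$. Moreover,*

$$C_K=C_\infty+\frac{\Gamma}{2K}+O(K^{-2}). \tag{5}$$

The proof is in Appendix C.

As an example, consider $K$ binary memories whose cells are independently stuck at 0 with probability $\tau$ and at 1 with probability $\tau$, where $0<\tau<1/2$. With $H_b$ the binary entropy function, (5) gives

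$$C_K=\log2-H_b(\tau)+\frac{\tau}{4K}\log^2\frac{1-\tau}{\tau}+O(K^{-2}).$$

For the binary channel $Y=X\oplus S$ of [3] with nonuniform $S$, the function $\varphi(x,s)$ does not depend on $x$. Appendix C shows that $C_K-C_\infty$ is then exponentially small. So the $1/K$ term is absent there, although it is present whenever $\Gamma>0$.

### B. Irregular Channels

**Theorem 3.**

*(a) Every channel satisfies $0\le C_K-C_\infty=O(K^{-1/2})$, and some irregular channels attain this order.*

*(b) Let $Y=X\oplus S$ with $S$ uniform on $\{0,1\}$. For every $K\ge3$ we have $C_K>G_K$, both for this channel and for all laws $W$ in a neighborhood of it that depends on $K$.*

Part (b) shows that Theorem 1 needs an exceptional set, and that $K_0$ cannot be chosen uniformly outside a null set.

*Proof.* (a) Condition on a message. By convexity and data processing,

$$\frac1K\sum_kD(P_{Y_k^n}\|q^{*n})\le\sum_iE\sum_sT_i(s)\varphi(X_i,s)+\frac1K\sum_kI(S_k^n;X^n).$$

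Each term of the first sum is at most $C_\infty+\max|\varphi|\,E\|T-p\|_1=C_\infty+O(K^{-1/2})$. Since the $S_k^n$ are independent, the last term is at most $(n/K)\log|\mathcal X|$. Fano's inequality gives the bound.

For the example, let the input be a bit $X'$ together with a path index $j\in\{1,2\}$. Let $S=(S^{(1)},S^{(2)})$ have independent Bernoulli$(\tau)$ components with $0<\tau<1/2$, and let $Y=X'\oplus S^{(j)}$. Then $C_\infty=\log2-H_b(\tau)$. At each time, use the path that corrupts fewer receivers. Every receiver then sees a binary symmetric channel. By the central limit theorem, its crossover probability is $\tau-(1+o(1))\sqrt{\tau(1-\tau)/(\pi K)}$.

(b) Time-sharing gives $C_K\ge C_1/K=(\log2)/K$. Revealing $T$ to the decoder gives $G_K\le E\,D(T\|p)$. With $\Delta=2T(1)-1$,

$$D(T\|p)=\sum_{j\ge1}\frac{\Delta^{2j}}{2j(2j-1)}\le\frac{\Delta^2}2+\Big(\log2-\frac12\Big)\Delta^4 .$$

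Since $E\Delta^2=1/K$ and $E\Delta^4=(3K-2)/K^3<1/K$, we get $G_K<C_1/K$. Both $G_K$ and $C_1$ are single-letter capacities and are continuous in $W$, so the inequality persists nearby. ∎

## V. Concluding Remarks

For almost every finite channel with i.i.d. states and sufficiently many receivers, multicast has the capacity of one single-user Gel'fand–Pinsker channel, and private codebooks bring no gain. Our almost-everywhere argument gives no explicit value of $K_0(W)$. It also does not address small $K$ or correlated states.

## Appendix A: Construction of the Reference Laws

Throughout the Appendices, $K$ is large, and constants do not depend on $K$, $n$ or the code. Given $r>0$, call a type $t$ *typical* if $\|t-p\|_1\le r$ and *rare* otherwise. Then $\Pr\{T\text{ rare}\}=O(e^{-cK})$.

### A. A Fixed Point

Let $W$ be regular, and put $P^*(u,y)=\pi^*(u)\bar W_u(y)$ on $\mathcal X^*\times\mathcal Y$. Let $P$ be a nearby pmf with the same support, with marginals $\pi,q$ and conditional rows $Q_u$. Define

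$$f_u(x,t)=\sum_yW_t(y|x)\log\frac{Q_u(y)}{q(y)}. \tag{6}$$

A *rule* is a map $\xi(u,t)\in\mathcal X$ with $\xi(u,t)=u$ for typical $t$. If $W$ is not positive, we allow only the identity rule $\xi(u,t)\equiv u$. Set

$$z(t)=\log\sum_{u\in\mathcal X^*}\pi(u)e^{f_u(\xi(u,t),t)},\qquad \ell_u(t)=f_u(\xi(u,t),t)-z(t),$$

$$\Phi_K^\xi(P)(u,y)=E\big[\pi(u)e^{\ell_u(T)}W_T(y|\xi(u,T))\big].$$

This is a Blahut–Arimoto step of the kind used in [11]. At a fixed point, the test channel $P_{U|T}(u|t)=\pi(u)e^{\ell_u(t)}$ with $X=\xi(U,T)$ gives $(U,Y)\sim P$. Therefore

$$Ez(T)=I(U;Y)-I(U;T)\le G_K. \tag{7}$$

**Lemma 1.** *For large $K$, every $\Phi_K^\xi$ has a unique fixed point $P_K^\xi$ near $P^*$. Uniformly in $\xi$,*

$$P_K^{\rm id}=P^*+O(1/K),\qquad P_K^\xi=P_K^{\rm id}+O(e^{-cK}).$$

*A positive regular $W_0$ has a neighborhood of regular channels with the same $\mathcal X^*$. On it these estimates are uniform, and $P_K^{\rm id}\to P^*$ in $C^1$ as functions of $W$.*

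*Proof.* Let $\Phi_\infty$ be the map obtained by replacing $T$ with $p$. It fixes $P^*$. The integrands are smooth, $ET=p$, and $E\|T-p\|^2=O(1/K)$. Hence $\Phi_K^{\rm id}-\Phi_\infty=O(1/K)$ and $\Phi_K^\xi-\Phi_K^{\rm id}=O(e^{-cK})$ in $C^1$. For positive channels this holds jointly in $(P,W)$.

We claim that $\Pi=I-\partial_P\Phi_\infty(P^*)$ is invertible. Let $\delta P$ be in its kernel. Every image of $\Phi_\infty$ has rows $\bar W_u$, so $\delta Q_u=0$ and $\delta q=\sum_u\delta\pi(u)\bar W_u$. The equation for $\delta\pi$ says that $\sum_y\bar W_u(y)\delta q(y)/q^*(y)$ does not depend on $u$. Multiplying by $\delta\pi(u)$ and summing gives $\sum_y\delta q(y)^2/q^*(y)=0$. Linear independence then gives $\delta\pi=0$.

Thus $P\mapsto P-\Pi^{-1}(P-\Phi_K^\xi(P))$ is a uniform contraction of a small ball about $P^*$. The estimates follow, and the implicit function theorem gives the $C^1$ convergence.

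For $W$ near $W_0$, the fixed point of $\Phi_\infty$ makes $D(\bar W_x\|q)$ constant on $\mathcal X^*$. By continuity, this divergence is strictly smaller elsewhere. So that fixed point is the optimal law $P^*$ for $W$, and $W$ is regular. ∎

### B. Absence of Near Ties

Let $\gamma_K=K^{-|\mathcal S|-1}$. Call a positive regular channel *separated* if there are $r,g>0$ with the following property. For every large $K$, some rule $\xi$ satisfies, at $P_K^\xi$,

$$f_u(\xi(u,t),t)-f_u(x,t)\ge\begin{cases}g,&t\text{ typical},\\ \gamma_K,&t\text{ rare},\end{cases}\tag{8}$$

for all $u\in\mathcal X^*$ and $x\neq\xi(u,t)$.

**Lemma 2.** *Almost every channel is separated. So is every positive regular channel that satisfies (3).*

*Proof.* Under (3), the identity rule works by continuity.

We next check that almost every $W$ is positive and regular. Almost surely, $W$ is positive, the rows of $\bar W$ are distinct, and any set of at most $|\mathcal Y|$ rows is linearly independent. Some optimal input law has a support $\mathcal A$ with $|\mathcal A|\le|\mathcal Y|$ [12, Sec. 4.5]. The rows in $\mathcal A$ then determine $q^*$ and $C_\infty$. For fixed $\mathcal A$ and $x\notin\mathcal A$, the equation $D(\bar W_x\|q^*)=C_\infty$ confines $\bar W_x$ to a level set of a strictly convex function, which is a null set. Hence $\mathcal X^*=\mathcal A$ almost surely.

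The positive regular channels are covered by countably many small balls, so it suffices to work in a ball about one of them, $W_0$. At $P^*$,

$$f_u(x,p)=D(\bar W_x\|q^*)-D(\bar W_x\|\bar W_u). \tag{9}$$

For $u\in\mathcal X^*$, this is uniquely maximized at $x=u$. We can therefore choose $r,g$ so that $f_u(u,t)-f_u(x,t)\ge g$ for all typical $t$, all $x\ne u$, and all $(P,W)$ near $(P^*,W_0)$.

Now fix $u\in\mathcal X^*$, letters $x\ne x'$, and a rare $t$. Let $F_K(W)=f_u(x,t)-f_u(x',t)$, evaluated at $P_K^{\rm id}(W)$. Perturb $W(y|x,s)$, for this $x$ only, in the direction $\zeta(s)b(y)$. Here $\zeta=(t-p)/p$, and $b$ is the vector $\log(\bar W_u/q^*)$ at $W_0$ minus its arithmetic mean. We have $b\ne0$ because $C_\infty>0$.

This perturbation leaves $\bar W$, and hence $P^*$, unchanged. By Lemma 1, the directional derivative of $F_K$ converges, uniformly in $W$ and $t$, to

$$\sum_s\frac{(t(s)-p(s))^2}{p(s)}\cdot\sum_yb(y)\log\frac{\bar W_u(y)}{q^*(y)} .$$

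On a small enough ball, this is at least $r^2\|b\|_2^2/2$. The directions are bounded, so by Fubini's theorem the set $\{W:|F_K(W)|<2\gamma_K\}$ has measure $O(\gamma_K)$.

There are $O(K^{|\mathcal S|-1})$ choices of $(u,x,x',t)$. By the Borel–Cantelli lemma, almost every $W$ avoids all these sets for large $K$. For such a $W$, let $\xi(u,t)$ maximize $f_u(\cdot,t)$ at $P_K^{\rm id}$. Passing to $P_K^\xi$ changes $f$ by $O(e^{-cK})$, which leaves (8). ∎

### C. The Reference Laws

Take the fixed point for the identity rule or, for a separated channel, for the rule in (8). We extend the construction to the unused letters $u\notin\mathcal X^*$ by setting $\xi(u,t)=u$ and

$$\ell_u(t)=B_0\|t-p\|_1-\log Ee^{B_0\|T-p\|_1},\qquad Q_u=E\big[e^{\ell_u(T)}W_T(\cdot|u)\big].$$

The function $f_u$ is again given by (6), while $q$ and $z$ are unchanged. For all $u\in\mathcal X$, define

$$\mu_u(\mathbf s)=\mathbf p(\mathbf s)e^{\ell_u(t)},\qquad\sigma_u(x,t)=z(t)+\ell_u(t)-f_u(x,t),$$

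where $t$ is the type of $\mathbf s$.

**Lemma 3.** *For suitable constants $B_0,B,g>0$ and all $u\in\mathcal X$:*

1. *$\mu_u$ is a pmf, and $\ell_u$ is $B$-Lipschitz in $\|\cdot\|_1$. In particular, $|\ell_u|\le2B$.*
2. *$Q_u$ is the law of each $Y_k$ when $\mathbf S\sim\mu_u$ and $X=\xi(u,T)$. Also $Q_u\to\bar W_u$.*
3. *$\sigma_u(\xi(u,t),t)\ge0$.*
4. *In the separated case, if $x\ne\xi(u,t)$, then $\sigma_u(x,t)\ge g$ for typical $t$ and $\sigma_u(x,t)\ge\gamma_K$ for rare $t$.*

*Proof.* For $u\in\mathcal X^*$, the function $f_u(\xi(u,t),t)$ is either $f_u(u,t)$ or $\max_xf_u(x,t)$. It is therefore Lipschitz on the simplex, as is $z$, and $z(p)\to C_\infty$. The claims follow from the fixed-point equation and (8).

For $u\notin\mathcal X^*$, the normalizing term in $\ell_u$ tends to 0, and $Q_u\to\bar W_u$. Thus $f_u(x,p)$ tends to the right side of (9), which is below $C_\infty$ for every $x$. Choose $B_0$ larger than the sum of the limiting Lipschitz constants of $z$ and $f_u(x,\cdot)$. If $W$ is not positive, do this only for $x=u$. Then $\sigma_u(x,t)$ is bounded below by a positive constant, for all $t$ and all the $x$ concerned. ∎

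## Appendix B: A Common Upper Bound

From now on, $X,\mathbf S,Y_k,U,V$ denote sequences of length $n$, and $d$ is Hamming distance. For a sequence $v$, the symbols $\mu_v$ and $Q_v$ denote product laws, and $\mu_{v,k}$ is the marginal of $\mu_v$ for receiver $k$. We write $\ell_V=\sum_i\ell_{V_i}(T_i)$. Conditional divergences are averaged over the conditioning.

By Fano's inequality, $nR\le K^{-1}\sum_kD(P_{Y_k|M}\|q^n)+o(n)$. It therefore suffices to fix a message and bound

$$J=\frac1K\sum_kD(P_{Y_k}\|q^n)$$

for an arbitrary encoder $P_{X|\mathbf S}$.

We use two standard inequalities. The first is

$$E_\nu F\le D(\nu\|\mu)+\log E_\mu e^F. \tag{10}$$

The second is the bounded-differences inequality [13]. If $F$ is a function of independent variables, and changing the $k$th moves $F$ by at most $a_k$, then

$$\log Ee^F\le EF+\tfrac18\textstyle\sum_ka_k^2. \tag{11}$$

**Lemma 4.** *There is a constant $A$ such that, for every $v$ and every law $\nu$ of $\mathbf S$ with receiver marginals $\nu_k$,*

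$$\sum_kD(\nu_k\|\mu_{v,k})\le A\,D(\nu\|\mu_v).$$

*Proof.* Take $n=1$ first, and write $\mu=\mu_v$. Let $\delta_k$ be the total variation distance between $\nu_k$ and $\mu_k$. Put $a_k=2e^{-4B}\delta_k$ and $F=\sum_ka_k1\{\nu_k(S_k)>\mu_k(S_k)\}$, and let $F'$ be an independent copy of $F$. Jensen's inequality, the bound $\mu\le e^{2B}\mathbf p$, and (11) give

$$E_\mu e^{F-E_\mu F}\le E_{\mu\times\mu}\cosh(F-F')\le1+e^{4B}\big(e^{\sum a_k^2/4}-1\big)\le\exp\Big(\tfrac14e^{4B}\sum a_k^2\Big).$$

By (10), $\sum_k\delta_k^2\le e^{4B}D(\nu\|\mu)$. Also $D(\nu_k\|\mu_k)\le4\delta_k^2/\min\mu_k$, and $\min\mu_k\ge e^{-2B}\min p$. This proves the case $n=1$.

For general $n$, expand each divergence over time. Conditioning on the past states of all receivers can only increase each term on the left, so the case $n=1$ applies term by term. ∎

For any $V\in\mathcal X^n$ generated from $(X,\mathbf S)$, put

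$$\bar D=\frac1K\sum_kD(P_{Y_k|V}\|Q_V),\qquad\mathcal D=D(P_{\mathbf S|V}\|\mu_V)=I(V;\mathbf S)-E\ell_V .$$

**Lemma 5.** *For each constant $A_1>0$ there is a $c_0>0$ such that the following holds for large $K$, with $\Lambda=c_0K$. Suppose that $\eta\ge0$ and that*

$$I(V;\mathbf S)\le I(U;V)+\Lambda\,Ed(U,V)+\eta \tag{12}$$

*for every $U\in\mathcal X^n$ with $U\leftrightarrow V\leftrightarrow(X,\mathbf S)$. Then*

$$J\le nEz(T)-\sum_iE\sigma_{V_i}(X_i,T_i)+2\Big(\bar D-\frac{A_1}K\mathcal D\Big)+\eta. \tag{13}$$

*Proof.* The rows $\bar W_u$ are distinct, so there is a constant $\lambda>0$ with $\sum_y\sqrt{Q_u(y)Q_{u'}(y)}\le e^{-\lambda}$ for all letters $u\ne u'$. Let $Z(v)=\sum_{v'}P_V(v')e^{-\lambda d(v',v)}$. Given $V=v$, draw $U=u$ with probability $P_V(u)e^{-\lambda d(u,v)}/Z(v)$. With $\bar d=Ed(U,V)$,

$$-E\log Z(V)=D(P_{U|V}\|P_V)+\lambda\bar d\ge I(U;V)+\lambda\bar d .$$

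Following [9], put $\Psi(v,y)=\sum_{v'}P_V(v')\sqrt{Q_{v'}(y)/Q_v(y)}$. Since $P_V(v)/\Psi(v,y)$ is a pmf in $v$, we have $I(V;Y_k)\ge-E\log\Psi(V,Y_k)$. The mean of $\Psi(v,\cdot)$ under $Q_v$ is at most $Z(v)$. Hence (10) gives

$$I(V;Y_k)\ge I(U;V)+\lambda\bar d-D(P_{Y_k|V}\|Q_V).$$

Substitute this into the identity

$$D(P_{Y_k}\|q^n)=E\log\frac{Q_V(Y_k)}{q^n(Y_k)}+D(P_{Y_k|V}\|Q_V)-I(V;Y_k)$$

and average over $k$. The first term averages to $\sum_iEf_{V_i}(X_i,T_i)$, so

$$J\le nEz(T)-\sum_iE\sigma_{V_i}(X_i,T_i)+2\bar D+E\ell_V-I(U;V)-\lambda\bar d. \tag{14}$$

It remains to bound $E\ell_V$. Changing one state moves $\ell_u(T)$ by at most $2B/K$. Since $Ee^{\ell_u(T)}=1$, Jensen's inequality and (11) give $-B^2/(2K)\le E\ell_u(T)\le0$. Applying (11) again, for $\beta\ge1$ and letters $u,v$,

$$\log Ee^{\beta\ell_v(T)+(1-\beta)\ell_u(T)}\le\frac{3\beta^2B^2}K\,1\{u\ne v\}.$$

Now apply (10) conditionally on $(U,V)$:

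$$\beta E\ell_V+(1-\beta)E\ell_U\le I(V;\mathbf S)+3\beta^2B^2\bar d/K .$$

Likewise, $E\ell_U\le I(U;\mathbf S)\le I(U;V)$. Together with (12), these give

$$E\ell_V\le I(U;V)+\Big(\frac\Lambda\beta+\frac{3\beta B^2}K\Big)\bar d+\eta .$$

Take $\beta=\lambda K/(12B^2)$ and $\theta=2A_1/K\le1$. Choose $c_0$ so small that $\Lambda/\beta\le\lambda/4$ and $\theta\Lambda\le\lambda/2$. Using (12) once more,

$$E\ell_V+\theta\mathcal D=(1-\theta)E\ell_V+\theta I(V;\mathbf S)\le I(U;V)+\lambda\bar d+\eta .$$

Inserting this in (14) gives (13). ∎

## Appendix C: Proof of Theorem 2

Use the identity rule and take $V=X$. Data processing and Lemma 4 give $\bar D\le(A/K)\mathcal D$. For any $U$, bound $H(X|U)$ using the conditional pmf proportional to $e^{-\Lambda d(u,x)}$. This gives

$$I(X;\mathbf S)\le I(U;X)+H(X|U)\le I(U;X)+\Lambda Ed(U,X)+n|\mathcal X|e^{-\Lambda}.$$

So Lemma 5 applies with $A_1=A$ and $\eta=n|\mathcal X|e^{-\Lambda}$. With (7) and Lemma 3,

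$$Ez(T)\le G_K\le C_K\le Ez(T)+|\mathcal X|e^{-c_0K}.$$

Since $Ez(T)$ is attained with $X=U$, this proves (4).

For (5), write $z=z(t;P)$. The third and fourth central moments of $T$ are $O(K^{-2})$. Taylor's theorem therefore gives, uniformly near $P^*$,

$$Ez(T;P)=z(p;P)+h(P)/K+O(K^{-2}),$$

with $h$ smooth. The first term satisfies

$$z(p;P)=\max_{\pi'}\Big\{H(\pi')+\sum_{u,y}\pi'(u)\bar W_u(y)\log P(u|y)\Big\}\le C_\infty ,$$

with equality at $P^*$. So $P^*$ is a stationary point of $z(p;\cdot)$, and Lemma 1 gives $z(p;P_K^{\rm id})=C_\infty+O(K^{-2})$.

Finally, $\sum_sp(s)\varphi(u,s)=C_\infty$ on $\mathcal X^*$, so

$$z(T;P^*)=C_\infty+\log E_{U\sim\pi^*}\exp\Big(\frac1K\sum_k\big[\varphi(U,S_k)-C_\infty\big]\Big).$$

The quadratic term has mean $\Gamma/(2K)$. Thus $h(P^*)=\Gamma/2$, which proves (5).

If $\varphi(u,s)$ does not depend on $u\in\mathcal X^*$, then $P^*$ is itself the fixed point and $Ez(T)=C_\infty$. In that case $C_K-C_\infty=O(e^{-c_0K})$. ∎

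## Appendix D: Proof of the Converse in Theorem 1

By Lemma 2, we may assume that $W$ is separated. We show that $J\le nEz(T)$ for large $K$. With (7), this completes the proof. The constant $A_1$, which determines $\Lambda$, is fixed in Step 4 and depends only on the channel.

*Step 1: Choice of $V$.* Let $d^\circ(v)$ count the times $i$ at which $T_i$ is typical and $X_i\ne v_i$. Choose $P_{V|X,\mathbf S}$ to minimize

$$I(V;X,\mathbf S)+\Lambda Ed^\circ(V).$$

Compare $V$ with any $U$ such that $U\leftrightarrow V\leftrightarrow(X,\mathbf S)$. Since $d^\circ(U)\le d^\circ(V)+d(U,V)$, minimality and data processing give (12) with $\eta=0$.

Define the two sets of deviations

$$\mathcal E=\{i:T_i\text{ typical},\,X_i\ne V_i\},\qquad\mathcal E'=\{i:T_i\text{ rare},\,X_i\ne\xi(V_i,T_i)\}.$$

By Lemma 3,

$$\sum_iE\sigma_{V_i}(X_i,T_i)\ge gE|\mathcal E|+\gamma_KE|\mathcal E'|. \tag{15}$$

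*Step 2: The set $\mathcal E$ is spread out.* We use the optimality conditions for the rate-distortion problem [14, Ch. 10]. They state that $P(v|X,\mathbf S)=P_V(v)e^{-\Lambda d^\circ(v)}/Z^\circ$ for a normalizer $Z^\circ(X,\mathbf S)$, and that $E[e^{-\Lambda d^\circ(v')}/Z^\circ]\le1$ for every $v'$. Hence, whenever $P_V(v)>0$,

$$E\big[e^{\Lambda(d^\circ(v)-d^\circ(v'))}\,\big|\,V=v\big]\le1\quad\text{for all }v'. \tag{16}$$

Let $w=\min W(y|x,s)$, $L=2|\mathcal X|/w$ and $\kappa=L|\mathcal X|e^{-\Lambda}$, so that $\kappa\le1/2$ for large $K$. Fix a set $\mathcal B$ of times. Form a random $v'$ by replacing each $v_i$, $i\in\mathcal B$, independently with probability $\kappa$, by a uniform letter.

Average (16) over $v'$. A time in $\mathcal B\cap\mathcal E$ contributes a factor of at least $\kappa e^\Lambda/|\mathcal X|=L$. Any other time in $\mathcal B$ contributes at least $1-\kappa$. Therefore

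$$\log E\big[L^{|\mathcal B\cap\mathcal E|}\,\big|\,V=v\big]\le2\kappa|\mathcal B|. \tag{17}$$

*Step 3: Deviations at typical times.* Let $N$ be the channel on $\mathcal X$ that replaces its input by a uniform letter with probability $w/2$. Its entries are at least $1/L$. Define

$$W'(y|x,s)=\frac{W(y|x,s)-L^{-1}\sum_{x'}W(y|x',s)}{1-w/2}.$$

This is a channel with entries at least $w/2$, and $N$ followed by $W'$ equals $W$.

Let $X_i^\circ=X_i$ for $i\in\mathcal E$ and $X_i^\circ=V_i$ otherwise. Pass $X^\circ$ through $N$ to obtain $\tilde X$. Generate $Y_{ki}$ from $W'(\cdot|\tilde X_i,S_{ki})$ at typical times and from $W(\cdot|X_i,S_{ki})$ at rare times. This preserves the law of $(V,X,\mathbf S,Y_k)$.

Given $V=v$, let $\hat X^\circ$ be an independent copy of $X^\circ$, with deviation set $\hat{\mathcal E}$. Write $\hat E$ for expectation over the copy. The sum

$$\sum_{\tilde x}\frac{N(\tilde x|X_i^\circ)\,N(\tilde x|\hat X_i^\circ)}{N(\tilde x|v_i)}$$

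equals 1 unless $i\in\mathcal E\cap\hat{\mathcal E}$, and it is always at most $L$. Jensen's inequality over the noise of $N$, followed by (17), gives

$$D(P_{\tilde X|V}\|N_V)\le E\log\hat E\,L^{|\mathcal E\cap\hat{\mathcal E}|}\le2\kappa E|\mathcal E|, \tag{18}$$

where $N_v=\prod_iN(\cdot|v_i)$. Also $I(\mathbf S;\tilde X|V)\le E\,D(N_{X^\circ}\|N_V)\le(\log L)E|\mathcal E|$. Hence

$$\mathcal D':=D(P_{\mathbf S|V,\tilde X}\|\mu_V)\le\mathcal D+(\log L)E|\mathcal E|. \tag{19}$$

*Step 4: Deviations at rare times.* Fix $k$ and condition on $(V,\tilde X,S_k)=(v,\tilde x,s)$. Let $m_i$ be the law $\mu_{v_i}$ conditioned on $S_{ki}=s_i$. By Lemma 3, $m_i(\text{rare})\le\varepsilon:=e^{-c_2K}$ for some constant $c_2>0$. Let $\rho_i$ be the law of $Y_{ki}$, generated as in Step 3, when $\mathbf S_i\sim m_i$ and $X_i=\xi(v_i,T_i)$. Its entries are at least $w/2$.

Consider any law $\nu$ of $(\mathbf S_i,X_i)$ with $S_{ki}=s_i$. Let $\nu_Y$ be the resulting output law, and put

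$$D_\nu=D(\nu_{\mathbf S}\|m_i),\qquad\alpha=\sum_{\mathbf s\text{ rare}}|\nu(\mathbf s)-m_i(\mathbf s)|,\qquad\delta=\nu(i\in\mathcal E').$$

All typical $\mathbf s$ give the same output law, so $\|\nu_Y-\rho_i\|_1\le2\alpha+2\delta$. Since $\delta\le\varepsilon+\alpha$, we have $\delta^2\le2\varepsilon\delta+\alpha^2$. Bounding the divergence by the $\chi^2$ distance gives

$$D(\nu_Y\|\rho_i)\le(32/w)(\alpha^2+\varepsilon\delta).$$

Let $\mathsf H^2=\sum_{\mathbf s}(\sqrt{\nu(\mathbf s)}-\sqrt{m_i(\mathbf s)})^2$, which is at most $\min\{2,D_\nu\}$. The Cauchy–Schwarz inequality gives $\alpha^2\le2\mathsf H^2(\nu(\text{rare})+\varepsilon)$. Data processing gives $\nu(\text{rare})\le(D_\nu+\log2)/(c_2K)$. Hence $\alpha^2=O(D_\nu/K)$. So there is a constant $A_2$ such that, with $a=A_2/K\le1$,

$$D(\nu_Y\|\rho_i)\le aD_\nu+A_2\varepsilon\delta. \tag{20}$$

We now fix $A_1=A+A_2$.

To extend (20) to the block, let $\tilde{\mathbf S}_i$ equal $\mathbf S_i$ with probability $a$ and be an erasure otherwise, independently of everything else. Let $\tilde m_i$ be the corresponding image of $m_i$, and put $\Omega_i=(Y_k^{i-1},\tilde{\mathbf S}_{i+1}^n)$. Telescoping the divergences of $(Y_k^i,\tilde{\mathbf S}_{i+1}^n)$, as in Csiszár's sum identity [15], gives

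$$D\Big(P_{Y_k}\Big\|\prod_i\rho_i\Big)-D\Big(P_{\tilde{\mathbf S}}\Big\|\prod_i\tilde m_i\Big)=\sum_i\Big[D(P_{Y_{ki}|\Omega_i}\|\rho_i)-aD(P_{\mathbf S_i|\Omega_i}\|m_i)\Big].$$

Given $(\mathbf S_i,X_i)$, the output $Y_{ki}$ is independent of $\Omega_i$. So (20) bounds the right side by $A_2\varepsilon E|\mathcal E'|$. The chain rule and convexity give

$$D\Big(P_{\tilde{\mathbf S}}\Big\|\prod_i\tilde m_i\Big)\le aD\Big(P_{\mathbf S}\Big\|\prod_im_i\Big).$$

After averaging over $(V,\tilde X,S_k)$, the last divergence is at most $\mathcal D'$ by the chain rule. Therefore

$$D\Big(P_{Y_k|V,\tilde X,S_k}\Big\|\prod_i\rho_i\Big)\le\frac{A_2}K\mathcal D'+A_2\varepsilon E|\mathcal E'|. \tag{21}$$

*Step 5: Conclusion.* Under the reference law $N_v\times\mu_{v,k}\times\prod_i\rho_i$ for $(\tilde X,S_k,Y_k)$, the output has law $Q_v$ by Lemma 3. Data processing and the chain rule therefore give

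$$D(P_{Y_k|V}\|Q_V)\le D(P_{\tilde X|V}\|N_V)+D(P_{S_k|V,\tilde X}\|\mu_{V,k})+D\Big(P_{Y_k|V,\tilde X,S_k}\Big\|\prod_i\rho_i\Big).$$

Average over $k$, and apply (18), Lemma 4, (21) and (19):

$$\bar D-\frac{A_1}K\mathcal D\le\Big(2\kappa+\frac{A_1\log L}K\Big)E|\mathcal E|+A_2\varepsilon E|\mathcal E'| .$$

Substituting this and (15) into (13) gives

$$J\le nEz(T)-\Big(g-4\kappa-\frac{2A_1\log L}K\Big)E|\mathcal E|-(\gamma_K-2A_2\varepsilon)E|\mathcal E'| .$$

Both $\kappa$ and $\varepsilon$ decay exponentially in $K$, while $\gamma_K$ decays polynomially. So both coefficients are positive for all large $K$, whatever $n$ and the code. Hence $C_K\le Ez(T)\le G_K$. ∎
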